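# Unique Games hardness of beating 2/3 for max–min weighted T-joins in Hamming space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max–min weighted T-join problem asks for an even vertex set T whose cheapest T-join is as expensive as possible. Iwata and Ravi solve it on trees and give a 2/3-approximation in general. Assuming the Unique Games Conjecture, we show that a (2/3 + ε)-approximation is NP-hard even when the weights are Hamming distances between words of constant length, or between binary strings of logarithmic length. This threshold was previously known only for general metrics. The main step, under the same conjecture, is that large independent sets are hard to find in almost bipartite induced subgraphs of Hamming graphs.

*Keywords:* T-joins; Max–min optimization; Hardness of approximation; $\ell_1$ metrics

## 1. Introduction

Let $T$ be an even set of vertices in a graph with nonnegative edge weights. A $T$-join is an edge set whose odd-degree vertices are exactly those of $T$. The *max–min weighted T-join* problem is to choose $T$ so that the minimum weight of a $T$-join is largest. Our graphs are complete and their weights form a metric, so this minimum is the weight of a lightest perfect matching on $T$.

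Frank [7] solved the problem on unweighted graphs. Iwata and Ravi [11] solved it on weighted trees and gave a $\frac23$-approximation for arbitrary weights by rounding a packing of cuts. They asked about better algorithms for special classes of instances, and about the variant in which $|T|$ is prescribed. Recently, Ahadi, Alimi, Alipour and Tayefeh [1] showed that $\frac23$ is optimal for general metrics under the Unique Games Conjecture (UGC).

For an algorithm based on cuts, a natural special class consists of the metrics that are themselves nonnegative sums of cuts. These are the $\ell_1$ metrics, or equivalently the sums of tree metrics. The lower bound of [1] does not cover them. Apart from one matching of short pairs, it puts the edges of a given graph at distance 2 and the nonedges at distance 3. An induced $K_{4,4}$ with these distances already violates the negative type inequality, which holds in $\ell_1$. The distances within its two sides sum to 36, while those across sum to 32.

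**Our results.** We show that, under UGC, the guarantee of Iwata and Ravi cannot be improved on this class.

**Theorem 1.1.** *Assume UGC. For every $\varepsilon>0$ there is a constant $C$ such that a $(\frac23+\varepsilon)$-approximation for the max–min weighted T-join problem is NP-hard on each of the following classes:*

1. *sets of words of length $C$, over an alphabet that is part of the input, with the Hamming distance;*
2. *sets of $n$ binary strings of a common length at most $C\log n$, with the Hamming distance.*

The metrics in the first class are sums of $C$ star metrics. The theorem thus places the full hardness of the problem in sums of a constant number of trees. In Section 3, again under UGC, we obtain hardness $\frac12+\varepsilon$ in Hamming space when $|T|$ is prescribed, and constant lower bounds for both problems in Euclidean space.

All our reductions are deterministic. A proof of UGC has been announced in [18], and with it our NP-hardness statements become unconditional. Our arguments do not use that proof.

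**Related work.** Sebő's reduction, reported in [11], gives weak NP-hardness on cycles, whose metrics lie in $\ell_1$. We know of no earlier result that excludes an approximation scheme in $\ell_1$. The variant with prescribed $|T|$ is also called remote matching. In general metrics it has constant-factor approximations [1,15] and is hard to approximate beyond $\frac12$ [8]. For clustering problems, Cohen-Addad and Karthik [3] proved hardness in $\ell_p$ spaces of logarithmic dimension.

Bansal and Khot [2] showed under UGC that it is hard to distinguish almost bipartite graphs from graphs with no large independent set. Our main work is to obtain their gap on *induced* subgraphs of Hamming graphs. The passage from independent sets to $T$-joins then uses the paired points of [1]. Other borrowed ideas are credited where they occur.

### 1.1. Unique games and unit graphs

A *unique game* with $R$ labels is a bipartite multigraph with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ takes the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by one labeling. UGC [12] asserts that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

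For a graph $H$, let $\alpha(H)$ be the largest *fraction* of its vertices in an independent set. Let $\beta(H)$ be the largest fraction covered by two disjoint independent sets. For a set $Z$ of words of equal length, the *unit graph* $\Gamma(Z)$ joins all pairs of words that differ in exactly one position.

**Theorem 1.2.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for every $R$. There are a constant $L$ and a deterministic polynomial-time algorithm that turns a unique game with $R$ labels into a set $Z$ of at least $1/\delta$ words of length $L$, such that*

- *if the value is at least $1-\gamma$, then $\beta(\Gamma(Z))\ge1-\delta$;*
- *if the value is at most $\gamma$, then $\alpha(\Gamma(Z))\le\delta$.*

This theorem needs no complexity assumption. We prove it in Section 2.

### 1.2. From unit graphs to T-joins

We deduce Theorem 1.1 from Theorem 1.2. The diameter of $Z$ may be large compared with $1/\delta$, so we first shorten long distances by sampling positions, as in [10].

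Fix an integer $b\ge2$. Replace $z\in Z$ by a word with one position for each $u\in[b]^L$, whose symbol there is the restriction of $z$ to $\{p:u_p=1\}$. Suppose that $z$ and $z'$ differ in $j$ positions. The Hamming distance of their new words, divided by $b^{L-1}$, is
$$\rho_b(z,z')=b\left(1-(1-1/b)^j\right).$$
For distinct $z,z'$ we therefore have
$$\rho_b(z,z')=1\ \text{ on edges of }\Gamma(Z),\qquad 2-\tfrac1b\le\rho_b(z,z')<b\ \text{ on nonedges}.\tag{1}$$

**Proof of Theorem 1.1.** Let $N=|Z|$. On $Z\times\{0,1\}$ define
$$w\big((z,i),(z',i')\big)=2\rho_2(z,z')+|i-i'|.$$
Up to scaling, this is a Hamming distance between words of constant length: write the new word of $z$ twice and the bit $i$ exactly $2^{L-1}$ times. The two copies of one $z$ are at distance 1. Points with the same bit and adjacent words are at distance 2. All other distances lie in $[3,5)$.

Suppose that disjoint independent sets $Z_0,Z_1$ cover at least $(1-\delta)N$ words. Take $T=(Z_0\times\{0\})\cup(Z_1\times\{1\})$, dropping a point if its size is odd. All distances in $T$ are at least 3. Since $\delta N\ge1$, the optimum is at least $\frac32(1-2\delta)N$.

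Suppose instead that $\alpha(\Gamma(Z))\le\delta$, and let $T$ be any even set. Match the two copies of $z$ whenever both lie in $T$. Among the remaining points, take a maximal matching of pairs at distance 2. So far we have paid 1 for each word used, hence at most $N$. For each bit, the words of the unmatched points form an independent set. At most $2\delta N$ points are therefore left, and we pair them arbitrarily. The optimum is at most $(1+5\delta)N$.

The ratio of the two bounds tends to $\frac23$ as $\delta\to0$, which proves the first part.

An instance with $n$ points uses at most $n$ symbols in each position. For fixed $\eta>0$, one can construct in polynomial time $n$ binary strings of length $O(\log n)$ whose pairwise relative distances lie in $[\frac{1-\eta}2,\frac{1+\eta}2]$ [17]. Substituting these strings for the symbols preserves all distances within a factor $1\pm\eta$, up to a common scale. Taking $\eta$ small proves the second part. □

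## 2. Constructing hard unit graphs

We first build a hard graph whose vertices carry words, with adjacent vertices at Hamming distance 1. Many nonadjacent vertices will also be at distance 1, or even 0. The rest of the section separates these unwanted pairs while increasing $\alpha$ only slightly.

Constants may depend on $\delta$ and $R$, but not on the size of the game. We use Hoeffding's inequality [9] in the following form. If independent random variables take values in intervals of lengths $b_1,b_2,\dots$, then their sum exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/\sum b_i^2)$. The same bound holds for falling below the mean.

### 2.1. A graph with short lines

We need a game of bounded degree. The reduction is the usual one by expanders (see [4,16]).

**Proposition 2.1.** *For every $\eta>0$ there is $D$ such that a unique game of value $v$ can be transformed in polynomial time into one with the same labels, maximum degree at most $D$, and value in $[v,v+2\eta]$.*

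**Proof.** For each vertex $u$, place a $D_0$-regular multigraph on the set $E_u$ of its incident edges, with all nontrivial normalized eigenvalues at most $\eta$ in absolute value. Such multigraphs can be constructed in every size, with $D_0$ depending only on $\eta$, by adding loops to expanders and taking powers.

The new vertices are the pairs $(u,f)$ with $f\in E_u$. For each edge $e=uu'$, each neighbor $f$ of $e$ in $E_u$, and each neighbor $f'$ of $e$ in $E_{u'}$, join $(u,f)$ to $(u',f')$ with permutation $\pi_e$. All degrees are $D_0^2$, and copying labels shows that the value is at least $v$.

Given a new labeling, let $p_{u,e}$ be the distribution of the label of $(u,f)$ for a random neighbor $f$ of $e$. Let $p_u$ be its average over $e\in E_u$. The eigenvalue bound gives $\mathbb E_{e\in E_u}\|p_{u,e}-p_u\|_2^2\le\eta^2$. By Cauchy–Schwarz, the satisfied fraction is
$$\mathbb E_{e=uu'}\langle\pi_ep_{u,e},p_{u',e}\rangle\le\mathbb E_{e=uu'}\langle\pi_ep_u,p_{u'}\rangle+2\eta\le v+2\eta.$$
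The last inequality follows by labeling each $u$ independently from $p_u$. □

We also need the following result of Dinur, Mossel and Regev.

**Proposition 2.2** ([5]). *Let $q\ge3$ be odd and let $\tau>0$. There is an integer $\ell\ge1$ with the following property. For every finite set $\Lambda$, each $F\subseteq\mathbb Z_q^\Lambda$ can be assigned a set $\operatorname{List}(F)\subseteq\Lambda$ of size at most $\ell$, compatibly with permutations of $\Lambda$. If $F$ and $F'$ have density at least $\tau$, and no $x\in F$, $x'\in F'$ satisfy $x-x'\in\{-1,1\}^\Lambda$, then their lists intersect.*

This is Theorem 3.1 of [5] applied to the simple random walk on the $q$-cycle, whose nontrivial eigenvalues have absolute value less than 1. The list consists of the coordinates whose low-degree influence reaches the threshold in that theorem. The point to retain is that $\ell$ does not depend on $\Lambda$.

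Suppose that the elements of a set carry words of a common length, possibly with repetitions. A *line at position $p$* is a maximal collection of elements whose words agree outside $p$. Lines at different positions are regarded as different lines.

**Proposition 2.3.** *For every $\delta\in(0,1)$ there are $\gamma>0$ and $r\ge2$ such that the following holds for every $R$. A unique game with $R$ labels can be transformed in polynomial time into a graph $G$ whose vertices carry words of length $r$, such that:*

1. *the words of adjacent vertices differ in exactly one position;*
2. *the size of every line is bounded by a constant;*
3. *value at least $1-\gamma$ implies $\beta(G)\ge1-\delta$;*
4. *value at most $\gamma$ implies $\alpha(G)\le\delta$.*

The construction lets every two positions play a copy of the game, in the spirit of Feige's multi-prover system [6]. The decoding from short lists follows Khot and Regev [13].

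**Proof.** Choose an odd $q\ge2/\delta$, and take $\ell$ from Proposition 2.2 with $\tau=\delta/2$. Set
$$r=\ell+1,\qquad m=\lceil4r/\delta\rceil,\qquad\gamma=\frac{\delta}{48r^4}.$$
Apply Proposition 2.1 with $\eta=\gamma$, and let $E$ be the edge set of the resulting game.

A *frame* $f$ consists of an edge $e_{ij}\in E$ for each pair $i<j$ in $[r]$, together with numbers $y_1,\dots,y_r\in[m]$. Its word records $y_i$ at position $i$. For each $i<j$, it also records the left end of $e_{ij}$ at position $i$ and the right end at position $j$. Erasing one position leaves an end of every edge recorded, so a line of frames has at most $mD^{\binom r2}$ members.

Let $\Lambda=[R]^{\binom r2}$, with entries indexed by the pairs $i<j$. Let $\sigma_{f,i}$ be the permutation of $\Lambda$ that applies $\pi_{e_{ij}}$ to entry $ij$ for every $j>i$ and leaves the other entries alone.

The vertices of $G$ are the pairs $(f,x)$ with $x\in\mathbb Z_q^\Lambda$, and $(f,x)$ carries the word of $f$. Join $(f,x)$ to $(f',x')$ if their words differ in exactly one position $i$ and
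$$x_\lambda-x'_{\lambda'}=\pm1\quad\text{whenever}\quad\sigma_{f,i}(\lambda)=\sigma_{f',i}(\lambda').$$
The first two assertions are immediate.

*Completeness.* Take a labeling that satisfies at least a $1-\gamma$ fraction of $E$. Call a frame *clean* if all its edges are satisfied. At least a $1-\delta/2$ fraction of the frames are clean.

Let $\lambda(f)\in\Lambda$ list the labels of the left ends of the edges of $f$. If $f$ is clean, each entry of $\sigma_{f,i}(\lambda(f))$ is the label of a specified vertex recorded outside position $i$. This tuple is therefore the same for all clean frames on a line at position $i$. Consequently, $(f,x)\mapsto x_{\lambda(f)}$ is a homomorphism from the vertices with clean frames to the $q$-cycle. Removing the preimage of one vertex of the cycle leaves a bipartite graph. Hence $\beta(G)\ge1-\delta/2-1/q\ge1-\delta$.

*Soundness.* Let $I$ be an independent set of density more than $\delta$, and put $I_f=\{x:(f,x)\in I\}$. Call $f$ *rich* if $I_f$ has density at least $\delta/2$. At least a $\delta/2$ fraction of the frames are rich.

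Call a line of frames *active* if it contains two rich frames with different words. On an inactive line at position $i$, all rich frames have the same $y_i$, so they form at most a $1/m$ fraction of the line. Thus at least a $\delta/2-r/m\ge\delta/4$ fraction of the frames are rich and lie only on active lines. Call these frames *useful*.

On each active line, say at position $i$, fix rich frames $f',f''$ with different words. Give the line the list
$$\sigma_{f',i}(\operatorname{List}(I_{f'}))\ \cup\ \sigma_{f'',i}(\operatorname{List}(I_{f''})),$$
of size at most $2\ell$. The word of any rich frame $f$ on this line differs from that of $f'$ or from that of $f''$. Since $I$ is independent, Proposition 2.2 gives some $\lambda^i\in\operatorname{List}(I_f)$ for which $\sigma_{f,i}(\lambda^i)$ is in the list of the line. Label the active lines independently and uniformly from their lists, and label the other lines arbitrarily.

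Say that $f$ is *consistent at $ij$* if $\pi_{e_{ij}}$ takes entry $ij$ of the label of its line at position $j$ to entry $ij$ of the label of its line at position $i$. Let $f$ be useful. Since $r>\ell$, there are $i<j$ with $\lambda^i=\lambda^j$. With probability at least $1/(2\ell)^2$, the two lines receive the labels $\sigma_{f,i}(\lambda^i)$ and $\sigma_{f,j}(\lambda^j)$. In that event $f$ is consistent at $ij$.

It follows that, for some labeling of the lines and some fixed pair $ij$, the fraction of frames consistent at $ij$ is at least
$$\frac{\delta}{16\ell^2r^2}>3\gamma.$$
By averaging, fix all data of the frame except $e_{ij}$ so that this bound still holds. The line at position $j$ now depends only on the left end of $e_{ij}$, and the line at position $i$ only on its right end. Entries $ij$ of their labels define a labeling that satisfies more than a $3\gamma$ fraction of $E$. By Proposition 2.1, the original game has value more than $\gamma$. □

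### 2.2. Splitting positions

From now on, symbols are encoded as elements of a vector space $A$ over $\mathbb F_2$ with polynomially many elements.

A *configuration* is a finite set $X$ of points, each carrying a word $\omega(x)$ over $A$, together with a partition of the positions into blocks $B_0,B_1,\dots,B_s$. Only $B_0$ may be empty. We require that whenever two words differ in exactly one position, that position lies outside $B_0$.

Distinct points with equal words are *twins*. For $i\ge1$, an *$i$-pair* is either a pair of twins or a pair of points whose words differ in a single position, which belongs to $B_i$. An *$i$-cell* is a connected component of the graph of $i$-pairs. The *width* of the configuration is the largest size of a cell.

To *split* a set $P$ of positions into $K$ shares, replace each $p\in P$ by positions $(p,1),\dots,(p,K)$ in the same block. A point of the new configuration $\widehat X$ is a point $x\in X$ together with, for each $p\in P$, a choice of $K$ symbols that sum to $\omega_p(x)$. These symbols fill the new positions. All fibers of the projection $\widehat X\to X$ have size $|A|^{|P|(K-1)}$.

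Distinct points in one fiber differ in at least two positions. If two words of $\widehat X$ differ in just one position, their projections differ in just the corresponding position. Hence $\widehat X$ is a configuration, and $i$-pairs project to $i$-pairs.

Splitting also keeps the width bounded. If $X$ has width at most $M$, then a cell of $\widehat X$ projects into a cell with at most $M^2$ pairs. Each step inside the former cell adds one of at most $KM^2$ fixed vectors to the word. Since $A$ has characteristic 2,
$$\operatorname{width}(\widehat X)\le M\,2^{KM^2}.\tag{2}$$

Let $H$ be a graph on $X$ whose edges join words at distance exactly 1. Its *lift* $\widehat H$ joins two points if their words are at distance 1 and their projections are adjacent. Call an edge of $\widehat H$ *heavy* if the position where its words differ is a share, and *light* otherwise.

**Proposition 2.4.** *If $J\subseteq\widehat X$ spans no light edge and spans $e(J)$ heavy edges, then*
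$$|J|\le\alpha(H)\,|\widehat X|+e(J)/K.$$

**Proof.** For each $p\in P$, choose $j_p\in[K]$ uniformly, and fix uniformly random values for the other $K-1$ shares. Exactly one point of each fiber agrees with these values. These points form a set $W$ on which $\widehat H$ is a copy of $H$.

A given point belongs to $W$ with probability $\theta=|X|/|\widehat X|$. A heavy edge at position $(p,j)$ can lie in $W$ only if $j_p=j$, and it does so with probability $\theta/K$. Deleting one end of each edge gives $|J\cap W|\le\alpha(H)|X|+e(J\cap W)$. Take expectations and divide by $\theta$. □

### 2.3. Keeping one matching on each line

A *colored configuration* has colorings $c_1,\dots,c_s$ of its points, each of which gives twins different colors. An $i$-pair is *good* if $c_i$ agrees on its two points, and *bad* otherwise. Let $H(X)$ be the graph of all good $i$-pairs, for $i=1,\dots,s$. Its edges join words at distance exactly 1.

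We next bring $G$ into this form.

**Proposition 2.5.** *Let $G$ be as in Proposition 2.3, and fix $\varepsilon>0$. In polynomial time one can construct a colored configuration $X$ of constant word length and width, with $s\ge2$, such that $\alpha(H(X))\le\alpha(G)+\varepsilon$. Moreover, there is a homomorphism $H(X)\to G$ whose fibers all have the same size.*

**Proof.** Regard $V(G)$ as a configuration with $B_i=\{i\}$ and $B_0=\emptyset$. Its cells are its lines, so its width is at most a constant $M$. Split all positions into $K=\lceil r^2M^3/\varepsilon^2\rceil$ shares. Call the result $X$, and let $\widehat G$ be the lift of $G$.

A line of $X$ projects injectively into a line of $G$, so it has at most $M$ points. Partition the edges of $\widehat G$ on each line into $M$ matchings, some possibly empty. We will keep one matching on each line.

Consider an $i$-cell $Q$ of $X$. For each $j\in[K]$ it is partitioned into lines at position $(i,j)$. The squares of the sizes of all these lines sum to at most $MK|Q|$. Choose their matchings independently and uniformly.

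Suppose that $J\subseteq Q$ spans more than $\varepsilon K|Q|/r$ edges on these lines. The expected number of them that are kept exceeds $\varepsilon K|Q|/(rM)$. By Hoeffding's inequality, none is kept with probability at most
$$\exp\left(-\frac{2\varepsilon^2K|Q|}{r^2M^3}\right)<2^{-|Q|}.$$
Hence some choice keeps an edge in every such $J$. By (2), $Q$ has constant size, so we find this choice by exhaustive search. We do this for every $i$ and every $i$-cell.

Summing over the cells, a set that spans no kept edge spans at most $\varepsilon K|X|$ edges of $\widehat G$. By Proposition 2.4, its density is at most $\alpha(G)+\varepsilon$.

Finally, make each of the $s=rK$ positions a block of its own. The cells are now the lines, so the width is at most $M$. For each position, let the color classes be the kept edges at that position and the remaining single points. Twins get different colors, and the good pairs are exactly the kept edges. The projection is the required homomorphism. □

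### 2.4. Removing the bad pairs

We treat one block at a time, by appending to each word a *tag* that agrees on the good pairs of that block and differs on its bad pairs. The tag also destroys edges in the other blocks. We therefore split those blocks first, into so many shares that the loss hardly affects $\alpha$.

**Proposition 2.6.** *Let $X$ be a colored configuration of constant word length and width, with $s\ge2$. Fix $g\in[s]$ and $\varepsilon>0$. In polynomial time one can construct a colored configuration $X'$ of constant word length and width, with the same $s$, and a map $X'\to X$ with equal fibers, such that:*

1. *the map preserves all colorings and takes $i$-pairs to $i$-pairs for every $i$;*
2. *$X'$ has no bad $g$-pair;*
3. *$\alpha(H(X'))\le\alpha(H(X))+\varepsilon$.*

**Proof.** Write $H=H(X)$, and let $M$ bound the width. Then $d=sM$ bounds the degrees of $H$. Put $\eta=\varepsilon/(2M)$. Choose $\zeta\in(0,1)$ with
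$$\zeta\ln(\mathrm e d/\zeta)\le\eta^2/M,$$
where $\mathrm e$ is the base of the natural logarithm. Then choose an integer $\kappa\ge2$ so large that, with $K=\kappa^3$,
$$\frac{2M(1+d/\zeta)}{\kappa}\le\frac\varepsilon2\qquad\text{and}\qquad\exp\left(\eta^22^{K-1}/M\right)>M.\tag{3}$$
Split all positions outside $B_g$ into $K$ shares, and pull the colorings back to $\widehat X$. The good pairs of $\widehat X$ are exactly the edges of $\widehat H$, and the light edges are the good $g$-pairs. Let $N=|\widehat X|$.

*The tags.* All points of a $g$-cell $Q$ of $X$ have the same symbols outside $B_g$. Its preimage is therefore $Q\times Y_Q$, where $Y_Q$ is the set of share vectors with the prescribed sums. The $g$-cells of $\widehat X$ are the sets $Q\times\{y\}$, and each has at most $M$ points.

In each $g$-cell of $\widehat X$, number the $c_g$-colors that occur by distinct elements of $\mathbb Z_M$. Give the cell an *offset* in $\mathbb Z_M$, to be chosen below. The tag of a point is the number of its color plus the offset of its cell.

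Obtain $X'$ by appending two copies of the tag to each word, in new positions of $B_0$. We enlarge $A$ if it has fewer than $M$ elements. Since the tag is written twice, $X'$ is a configuration. Its $i$-pairs are the $i$-pairs of $\widehat X$ with equal tags. This gives assertion 1 and, with (2), the bound on the width. A $g$-pair has equal tags exactly when it is good, which gives assertion 2. It remains to choose the offsets so that assertion 3 holds.

*Batches.* We divide $\widehat X$ into pieces of constant size on which the offsets can be chosen separately. For a $g$-cell $Q$ of $X$, collect the pairs $(p,\Delta)$ such that some edge $xx'$ of $H$, with $x\in Q$, differs at the position $p\notin B_g$ and has $\Delta=\omega_p(x)+\omega_p(x')$. Include also one arbitrary pair with $p\notin B_g$ and $\Delta\ne0$.

For each collected pair and each $j=2,\dots,K$, take the share vector with $\Delta$ at $(p,1)$ and $(p,j)$ and zero elsewhere. Let $W_Q$ be the span of these vectors. Then $Y_Q$ is a union of cosets of $W_Q$. A *batch* is a set $F=Q\times(y+W_Q)$ with $y\in Y_Q$. The batches partition $\widehat X$, each is a union of $g$-cells, and
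$$2^{K-1}\le|F|\le M\,2^{(Md+1)K}.$$

Let $\partial F$ be the set of points with a heavy neighbor in $F$. We need two facts.

- We have $|\partial F|\le d|F|$. Indeed, for $x\in Q$ and an edge $xx'$ as above, the heavy neighbors of $\{x\}\times(y+W_Q)$ over $x'$ have their share vectors in a single coset of $W_Q$.
- Every point lies in $\partial F$ for at most $d$ batches $F$. Indeed, its $K$ heavy neighbors over any one point of $X$ lie in the same batch.

*Choosing the offsets.* For $S\subseteq\widehat X$, let $U(S)$ be the set of points with no heavy neighbor in $S$. For $Y\subseteq\widehat X$, let $a(Y)$ be the largest size of a subset of $Y$ that spans no light edge. Light edges stay inside one color class of one $g$-cell, so $a$ is additive over these classes. Let $X_t$ be the set of points with tag $t$.

Fix a batch $F$. We claim that its offsets can be chosen so that
$$a\big(U(S)\cap F\cap X_t\big)\le\frac{a\big(U(S)\cap F\big)}{M}+\eta|F|\tag{4}$$
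for all $t\in\mathbb Z_M$ and all $S\subseteq\partial F$ with $|S|\le\zeta|F|$.

Choose the offsets independently and uniformly, and fix $t$ and $S$. The left side of (4) is a sum of independent terms, one for each $g$-cell in $F$, each between 0 and the size of its cell. Every color class gets tag $t$ with probability $1/M$, so the mean is $a(U(S)\cap F)/M$. By Hoeffding's inequality, (4) fails with probability at most $\exp(-2\eta^2|F|/M)$.

The number of pairs $(t,S)$ is at most
$$M(\mathrm e d/\zeta)^{\zeta|F|}\le M\exp(\eta^2|F|/M).$$
By (3), the total failure probability is less than 1. This proves the claim. Since $F$ and $\partial F$ have constant size, we find suitable offsets by exhaustive search.

Now let $S\subseteq\widehat X$ be arbitrary. The set $U(S)\cap F$ depends only on $S\cap\partial F$. If this intersection has more than $\zeta|F|$ points, we bound the left side of (4) by $|F|\le|S\cap\partial F|/\zeta$. Otherwise we use (4). Summing over the batches gives, for every $S$ and $t$,
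$$a\big(U(S)\cap X_t\big)\le\frac{a(U(S))}{M}+\eta N+\frac{d|S|}{\zeta}.\tag{5}$$

*Bounding independent sets.* Let $I$ be independent in $H(X')$, and fix $t$. No edge of $\widehat H$ inside $X_t$ has been destroyed, so $I_t=I\cap X_t$ is independent in $\widehat H$. We find a small set $S$ for which $U(S)$ contains most of $I_t$ and spans few heavy edges. This is a sampling form of the container method of Kleitman and Winston [14].

Form $S_1$ by taking each point of $I_t$ independently with probability $1/\kappa$, and put $Y=U(S_1)$. Then $I_t\subseteq Y$. Form $S_2$ by taking each point of $Y$ independently with probability $1/\kappa^2$, and put $S=S_1\cup S_2$. We have
$$\mathbb E|S|\le\frac{2N}{\kappa},\qquad\mathbb E|I_t\setminus U(S)|\le\frac N\kappa,\qquad\mathbb E\,e(U(S))\le\kappa^2N.\tag{6}$$

The first bound is clear. For the second, a point with $j$ heavy neighbors in $I_t$ belongs to $Y$ with probability $(1-1/\kappa)^j$, and $j(1-1/\kappa)^j\le\kappa$. The expected number of heavy edges between $I_t$ and $Y$ is thus at most $\kappa N$. A point of $I_t$ lies outside $U(S)$ only if the other end of one of these edges is placed in $S_2$. This happens with probability $1/\kappa^2$ for each edge.

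For the third bound, condition on $Y$, which contains $U(S)$. A point of $Y$ with $j$ heavy neighbors in $Y$ stays in $U(S)$ with probability $(1-1/\kappa^2)^j$, and $j(1-1/\kappa^2)^j\le\kappa^2$. This proves (6).

Proposition 2.4 gives $a(U(S))\le\alpha(H)N+e(U(S))/K$. Since $I_t$ spans no light edge, (5) yields
$$|I_t|\le|I_t\setminus U(S)|+\frac{\alpha(H)N}{M}+\frac{e(U(S))}{K}+\eta N+\frac{d|S|}{\zeta}.$$
Take expectations using (6), and sum over the $M$ tags. By (3),
$$\frac{|I|}{N}\le\alpha(H)+M\eta+\frac{2M(1+d/\zeta)}{\kappa}\le\alpha(H)+\varepsilon.\qquad\square$$

**Proof of Theorem 1.2.** Apply Proposition 2.3 with $\delta/2$ in place of $\delta$, and then Proposition 2.5 with $\varepsilon=\delta/4$. Apply Proposition 2.6 for $g=1,\dots,s$ in turn, each time with $\varepsilon=\delta/(4s)$. The number of steps is constant. The running time is therefore polynomial, and the final word length $L$ depends only on $\delta$ and $R$.

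By assertion 1 of Proposition 2.6, a block without bad pairs acquires none in later steps. The final configuration thus has no bad pairs at all. In particular it has no twins, so we may identify it with its set $Z$ of words. Every pair at distance 1 is good, so its graph of good pairs is exactly $\Gamma(Z)$.

If the game has value at most $\gamma$, then
$$\alpha(\Gamma(Z))\le\delta/2+\delta/4+\delta/4=\delta.$$
The composite map $\Gamma(Z)\to G$ is a homomorphism with equal fibers. Preimages of independent sets are independent and have the same density. Hence $\beta(\Gamma(Z))\ge\beta(G)\ge1-\delta$ when the value is at least $1-\gamma$. Finally, $|Z|\ge|V(G)|\ge q\ge1/\delta$. □

## 3. Extensions and open problems

### 3.1. Max–min size-k matching

In this variant from [11], the number $k$ is part of the input. The goal is to select exactly $2k$ points whose lightest perfect matching is as heavy as possible. The bound of $\frac12$ known for general metrics [8] extends to Hamming space.

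**Proposition 3.1.** *Assume UGC. For every $\varepsilon>0$ there is a constant $C$ such that a $(\frac12+\varepsilon)$-approximation for max–min size-k matching is NP-hard on both classes in Theorem 1.1.*

**Proof.** Take $Z$ from Theorem 1.2 with $\delta\le1/50$, and use the metric $\rho_b$. Let $N=|Z|$, and let $2k$ be the largest even integer not exceeding $(1-\delta)N/2$. Then $k\ge N/5$.

If $\beta(\Gamma(Z))\ge1-\delta$, some independent set has $2k$ points. By (1), the optimum is at least $(2-1/b)k$. If $\alpha(\Gamma(Z))\le\delta$, a maximal matching of $\Gamma(Z)$ inside any $2k$ points leaves at most $\delta N$ of them unmatched. The optimum is then at most $k+b\delta N/2\le(1+3b\delta)k$.

Choose $b$ large and then $\delta$ small. The passage to binary strings is as in Section 1.2. □

### 3.2. Euclidean distances

The Euclidean distance between binary strings is the square root of their Hamming distance. This gives weaker bounds for Euclidean point sets.

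**Proposition 3.2.** *Assume UGC, and fix $\varepsilon>0$. For $n$ points in Euclidean space of dimension $O(\log n)$, it is NP-hard to achieve ratio $2/\sqrt5+\varepsilon$ for max–min weighted T-joins, or ratio $1/\sqrt2+\varepsilon$ for max–min size-k matching.*

**Proof.** For $T$-joins, give $Z\times\{0,1\}$ the distance $\sqrt{4\rho_2(z,z')+|i-i'|}$. The two copies of a word are at distance 1, and points with the same bit and adjacent words are at distance 2. All other distances lie in $[\sqrt5,3)$. The argument of Section 1.2 gives an optimum of at least $\frac{\sqrt5}{2}(1-2\delta)N$ in one case and at most $(1+3\delta)N$ in the other.

For size-$k$ matching, use $\sqrt{\rho_b}$ in the proof of Proposition 3.1. The two bounds become $\sqrt{2-1/b}\,k$ and $(1+3b\delta)k$.

In both instances the squared distances are scaled Hamming distances between words of constant length. The binary encoding of Section 1.2 realizes them in dimension $O(\log n)$ with arbitrarily small constant relative error. □

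### 3.3. Open questions

Under UGC, the best ratio for max–min weighted $T$-joins in $\ell_1$ is $\frac23$. In Euclidean space our results place it only between $\frac23$ and $2/\sqrt5$. The instances of Section 1.2 depend on many tight triangles with sides 1, 2 and 3, which would be collinear in Euclidean space. Can an algorithm exploit this to beat $\frac23$ there?

Each use of Proposition 2.6 increases our bound on the width exponentially, so the constant $C$ in Theorem 1.1 is very large. It would be interesting to know how fast the best ratio approaches $\frac23$ as the number of trees in the sum grows. We also do not know whether the bound of Proposition 3.1 is tight.
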